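# Integrability and smoothness of natural policy gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kakade's natural policy gradient (NPG) is the advantage function, so it is bounded in terms of the discount factor $\gamma$. We ask whether the same holds for the NPG of Morimura and co-authors, whose metric is equivalent to Kakade's up to the factor $(1-\gamma)^{-1}$. The answer is governed by an explicit exponent $p(\gamma)\in(2,\infty)$, with $p(3/4)=4$. The $p$-th moment of Morimura's NPG is bounded uniformly over all Markov decision processes if and only if $p<p(\gamma)$. With $n$ states and uniform initial distribution, its largest entry is $n^{1/p(\gamma)+o(1)}$ in the worst case, and so is the constant in the quadratic convergence of the regularized method. The same exponent decides how many derivatives of the learning curve are bounded independently of $n$. Kakade's learning curves are uniformly analytic, whereas Morimura's lose one derivative after another as $\gamma$ increases.

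## 1 Introduction

In a Markov decision process (MDP) one looks for a policy $\pi$ that maximizes the expected discounted reward $R(\pi)$. Natural policy gradient methods update the parameters of the policy by
$$\theta_{k+1}=\theta_k+\Delta t\,G(\theta_k)^+\nabla R(\theta_k),$$
where $G$ is the Gram matrix of a Riemannian metric. Kakade [8] takes for $G$ a mixture $G_K$ of the Fisher matrices of the individual states. Morimura et al. [11] take the Fisher matrix $G_M$ of the state-action frequencies. Müller and Montúfar [14] showed that these are the Hessian geometries of the conditional entropy and of the entropy on the state-action polytope. They deduced parallel guarantees for the two methods: both flows converge linearly, and both regularized iterations converge locally at a quadratic rate.

A main attraction of Kakade's method is that its constants do not depend on the number of states, and the basic reason is that its update direction is bounded. Since $G_K\preceq G_M\preceq(1-\gamma)^{-1}G_K$, one might expect Morimura's direction to be bounded too. We therefore ask: *how large can Morimura's natural gradient be when the reward is bounded?*

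**Contributions.** We work with finite MDPs, tabular softmax policies and exact gradients. The exponent $p(\gamma)$ is defined in Section 3 by an inequality between three real numbers.

- Morimura's NPG has a uniformly bounded $p$-th moment exactly when $p<p(\gamma)$ (Theorem 6). For example, the fourth moment is bounded exactly when $\gamma<3/4$.
- With $n$ states and uniform initial distribution, the worst-case size of its entries is $n^{1/p(\gamma)+o(1)}$ (Theorem 7).
- The $k$-th time derivative of the reward along Morimura's flow is uniformly bounded if $k+1<p(\gamma)$. Otherwise its worst-case size is $n^{(k+1)/p(\gamma)-1+o(1)}$ (Theorem 13). Along Kakade's flow all derivatives are bounded (Proposition 12).
- For Morimura's method, the worst-case constant in the quadratic convergence established in [14] is $n^{1/p(\gamma)+o(1)}$ (Theorem 14).

**Related work.** Dimension-free guarantees for Kakade's method were given in [1] and, with regularization, in [4]. The analysis of both flows in [14] rests on the theory of Hessian gradient flows [2]. It was made quantitative in [12] for Kakade's metric and in [13] for Morimura's, which is also the geometry of relative entropy policy search [15]. These works estimate the optimality gap. To our knowledge, the only general bound on Morimura's direction in the literature is the $L^2$ bound that comes with its description as a projection [13, 14]. It gives $O(\sqrt n)$ for the entries.

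For deterministic transitions this projection resembles the electrical flow projection of a graph, whose $\ell^\infty$ norm on expanders is logarithmic [7]. The finite critical exponent found here is caused by stochastic transitions. It is analogous to Meyers' exponent for elliptic equations [9], and we borrow two ideas from that field. Testing an equation against a signed power of its solution is classical, see [5]. Our self-similar examples are inspired by staircase laminates [3].

**Notation.** Constants $c,C>0$ may depend on $\gamma$ and on exponents and orders of derivatives, but never on the MDP or the policy. Functions of the state are also regarded as functions of the state-action pair. We write $\operatorname{osc}f=\max_{s,a,a'}|f(s,a)-f(s,a')|$ and $x_+=\max(x,0)$. For an exponent $p>1$ we denote the conjugate exponent by $q$ and set $\hat x=|x|^{p-1}\operatorname{sgn}x$.

## 2 Markov decision processes and natural policy gradients

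An MDP consists of finite sets $\mathcal S$ and $\mathcal A$, a transition kernel $\alpha$, an initial distribution $\mu>0$ and a reward $r\in\mathbb R^{\mathcal S\times\mathcal A}$. We fix $\gamma\in(0,1)$ and always assume $\|r\|_\infty\le1$. We denote by $\mathfrak M_n$ the class of MDPs with $n$ states, any number of actions, and uniform $\mu$.

For $W\in\mathbb R^{\mathcal S}$ let
$$(\alpha W)(s,a)=\sum_{s'}\alpha(s'|s,a)W(s'),\qquad BW=W-\gamma\,\alpha W.$$
The state-action frequencies $\eta(s,a)=(1-\gamma)\sum_t\gamma^t\,\mathbb P^\pi(s_t=s,a_t=a)$ form the polytope
$$\mathcal N=\{\eta\ge0: B^\top\eta=(1-\gamma)\mu\}.$$
The policy is recovered from $\eta$ by conditioning, and $R(\pi)=\langle r,\eta\rangle$; see [6, 14]. The state marginal $\rho$ satisfies $\rho\ge(1-\gamma)\mu$.

All policies below are positive. We write $\langle\cdot,\cdot\rangle_\eta$ and $\|\cdot\|_p$ for the inner product of $L^2(\eta)$ and the norm of $L^p(\eta)$. The equations of $\mathcal N$ give
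$$\gamma\,\mathbb E_\eta[\alpha F]\le\mathbb E_\eta[F]\quad\text{for all }F\in\mathbb R^{\mathcal S}_{\ge0}.\tag{1}$$
By Jensen's inequality $\|\alpha W\|_p\le\gamma^{-1/p}\|W\|_p$, and hence
$$(1-\gamma^{1-1/p})\|W\|_p\le\|BW\|_p\le2\|W\|_p\qquad(1\le p\le\infty).\tag{2}$$

The tangent vectors of $\mathcal N$ at $\eta$ are the products $\eta g$ with $g$ in
$$T_\eta=\{g:B^\top(\eta g)=0\}=(\operatorname{range}B)^\perp\subseteq L^2(\eta).$$
Let $\Pi=\Pi_\eta$ be the orthogonal projection onto $T_\eta$. It annihilates constants, because $B\mathbf 1=(1-\gamma)\mathbf 1$.

**Kakade's natural policy gradient.** Let $V^\pi$ be the unnormalized value function. Kakade's flow is $\partial_t\log\pi=A_K$, where $A_K=r-BV^\pi$ is the advantage function [1, 12]. In particular $\|A_K\|_\infty\le2/(1-\gamma)$.

**Morimura's natural policy gradient.** Here the value function is replaced by the minimizer $W$ of the Bellman residual $\|r-BW\|_2$.

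**Proposition 1** (Projection formula, cf. [13, 14]). *Morimura's flow satisfies $\partial_t\log\eta=\Pi r$ and $\partial_t\log\pi=A_M$, where*
$$A_M(s,a)=\Pi r(s,a)-\sum_{a'}\pi(a'|s)\,\Pi r(s,a').$$
*A softmax step of size $\Delta t$ gives $\pi_+\propto\pi\exp(\Delta t\,\Pi r)$. For a nonlinear objective on $\mathcal N$, the same holds with $r$ replaced by its Euclidean gradient.*

*Proof.* For softmax policies the natural gradient induces the Riemannian gradient on $\mathcal N$ [14]. On $T_\eta$ the Fisher metric is $\langle\cdot,\cdot\rangle_\eta$ and the differential of the reward is $\langle r,\cdot\rangle_\eta$, so this gradient is $\eta\,\Pi r$. Finally, $\log\eta$, $\log\pi$ and the softmax parameter differ by functions of the state. ∎

Both flows exist for all $t\ge0$ [14].

**Remark 2** (Equivalence of the metrics, see also [10]). Let $g\in T_\eta$ and $\bar g(s)=\sum_a\pi(a|s)g(s,a)$. The squared lengths of $\eta g$ in Morimura's and Kakade's metrics are $\|g\|_2^2$ and $\|g\|_2^2-\|\bar g\|_2^2$. Since $g\perp B\bar g$, we have
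$$\|\bar g\|_2^2=\gamma\langle g,\alpha\bar g\rangle_\eta\le\sqrt\gamma\,\|g\|_2\|\bar g\|_2.$$
Thus $(1-\gamma)G_M\preceq G_K\preceq G_M$.

## 3 The critical exponent

Let $d_p(x,y)=\sqrt{(x-y)(\hat x-\hat y)}$ be the square root of the symmetrized Bregman divergence of $|x|^p/p$ on $\mathbb R$. We measure how far it is from satisfying the triangle inequality.

**Definition 3** (Critical discount factor). For $p>1$ set
$$\gamma_p=\inf_{x<y<z}Q_p(x,y,z),\qquad Q_p(x,y,z)=\left(\frac{d_p(x,y)+d_p(y,z)}{d_p(x,z)}\right)^2.$$

We call a triple *admissible* if $x<y<0$ and $0<|z|<|y|$.

**Lemma 4** (Properties of $\gamma_p$).

1. *We have $\gamma_p=\gamma_q$, and $p\mapsto\gamma_p$ is a decreasing homeomorphism $[2,\infty)\to(0,1]$.*
2. *For $p>2$ the infimum is attained at an admissible triple. At every admissible triple, $Q_p$ is strictly decreasing in $p\ge2$.*
3. *We have $\gamma_4=3/4$, and $1-\gamma_p\asymp(p-2)^2$ as $p\downarrow2$.*

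*Proof.* The symmetry follows from $d_q(\hat x,\hat y)=d_p(x,y)$. Let $p\ge2$ and set
$$u=\frac{y-x}{z-x},\qquad v=\frac{\hat y-\hat x}{\hat z-\hat x},\qquad\vartheta(u)=\arcsin\sqrt u.$$
Then
$$Q_p=\big(\sqrt{uv}+\sqrt{(1-u)(1-v)}\big)^2=\cos^2\big(\vartheta(v)-\vartheta(u)\big).$$
For $p=2$ we have $v=u$, so $\gamma_2=1$. For an admissible triple,
$$\frac v{1-v}=\frac{\int_x^y|w/y|^{p-2}\,dw}{\int_y^z|w/y|^{p-2}\,dw}$$
has positive derivative in $p$ and tends to infinity. Hence $Q_p$ decreases strictly from $1$ to $u$. As $u$ can be arbitrarily small, we get $\gamma_p<1$ for $p>2$ and $\gamma_p\to0$ as $p\to\infty$.

The ratio $Q_p$ is invariant under scaling and under the reflection $(x,y,z)\mapsto(-z,-y,-x)$. We may thus normalize $x=-1$ and $z\in(-1,1]$. Then
$$v=\int_0^u|(z+1)w-1|^{p-2}dw\Big/\int_0^1|(z+1)w-1|^{p-2}dw$$
extends continuously to $(p,z,u)\in[2,\infty)\times[-1,1]\times[0,1]$, and $Q_p=1$ at the added points. By compactness $\gamma_p$ is continuous, and for $p>2$ it is attained at some $x<y<z$. In particular it is positive.

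After a reflection, the minimizer satisfies $v>u$. It maximizes $\vartheta(v)-\vartheta(u)$, so the gradients of the two terms agree:
$$\frac{\vartheta'(u)}{z-x}\,(u-1,\ 1,\ -u)=\frac{(p-1)\vartheta'(v)}{\hat z-\hat x}\,\big((v-1)|x|^{p-2},\ |y|^{p-2},\ -v|z|^{p-2}\big).\tag{3}$$
Consequently
$$\frac{1-v}{1-u}\,|x|^{p-2}=|y|^{p-2}=\frac vu\,|z|^{p-2}>0.\tag{4}$$
This gives $|x|>|y|>|z|>0$, and $y<z$ forces $y<0$. The minimizer is therefore admissible, which also shows that $\gamma_p$ is strictly decreasing.

For $p=4$, equation (4) gives $\vartheta'(u)/\vartheta'(v)=y^2/|xz|$. The middle entry of (3) becomes $x^2+xz+z^2=3|xz|$, so up to scaling $x=-1-\sqrt3$ and $z=-1+\sqrt3$. Eliminating $v$ from (4) gives $y^3+3y^2=2$, whose roots are $x$, $-1$ and $z$. Hence $y=-1$, $u=1/2$, $v=(2+\sqrt3)/4$ and $Q_4=3/4$.

Finally, $\partial_pv$ is the covariance of $\mathbf 1_{[x,y]}(w)$ and $\log|w|$ under the density proportional to $|w|^{p-2}$ on $[x,z]$. By Cauchy–Schwarz, $|\partial_p\vartheta(v)|$ is at most half the standard deviation of $\log|w|$. This is bounded uniformly over $x=-1$, $z\in(-1,1]$ and $p\in[2,3]$, so $1-\gamma_p\le C(p-2)^2$. Any fixed admissible triple gives the reverse inequality. ∎

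We define the **critical exponent** $p(\gamma)\in(2,\infty)$ by $\gamma_{p(\gamma)}=\gamma$. Thus $p(3/4)=4$, and $p(\gamma)-2\asymp\sqrt{1-\gamma}$ as $\gamma\to1$. Numerically $\gamma_3\approx0.888$, and the triple $(-7,-2,1)$ certifies $\gamma_3<0.9$.

The constant $\gamma_p$ enters our problem through the following inequality.

**Lemma 5** (Covariance inequality). *For every $y\in\mathbb R$ and every real random variable $Z$ with finitely many values,*
$$\gamma_p\operatorname{Cov}(Z,\hat Z)\le\mathbb E\,d_p(Z,y)^2.$$
*For all $x<y<z$ there is a nonconstant $Z\in\{x,z\}$, whose law depends continuously on $(p,x,y,z)$, with $Q_p(x,y,z)\operatorname{Cov}(Z,\hat Z)=\mathbb E\,d_p(Z,y)^2$.*

*Proof.* For fixed mean, both sides are linear in the law of $Z$. Every finitely supported law is a mixture of laws with the same mean and at most two atoms. So let $Z$ equal $z$ with probability $w\in(0,1)$ and $x<z$ otherwise. Then
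$$\frac{\mathbb E\,d_p(Z,y)^2}{\operatorname{Cov}(Z,\hat Z)}=\frac1{d_p(x,z)^2}\left(\frac{d_p(x,y)^2}{w}+\frac{d_p(y,z)^2}{1-w}\right).$$
If $y\notin(x,z)$, this is at least $1$. Otherwise its minimum is $Q_p(x,y,z)$, attained at $w=d_p(x,y)/(d_p(x,y)+d_p(y,z))$. ∎

We will combine the lemma with the following identity, which is checked by expanding both sides:
$$(y-\gamma\mathbb EZ)(\hat y-\gamma\mathbb E\hat Z)=\gamma\,\mathbb E\,d_p(Z,y)^2-\gamma^2\operatorname{Cov}(Z,\hat Z)+(1-\gamma)\big(|y|^p-\gamma\mathbb E|Z|^p\big).\tag{5}$$

## 4 Integrability of Morimura's natural policy gradient

We now state the main results.

**Theorem 6** (Critical integrability). *For $p\in[2,\infty)$ the following are equivalent, where the bounds are uniform over all MDPs with discount factor $\gamma$ and all positive policies.*

1. *$p<p(\gamma)$.*
2. *The operator norm of $\Pi_\eta$ on $L^p(\eta)$ is bounded.*
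3. *$\|A_M\|_p$ is bounded.*

*For $p\ge p(\gamma)$, the third statement fails already with two actions, uniform $\mu$, and policies bounded below by a positive constant depending only on $\gamma$.*

**Theorem 7** (Size of the natural gradient). *As $n\to\infty$,*
$$\sup_{\mathfrak M_n}\ \sup_\pi\ \|A_M\|_\infty=n^{1/p(\gamma)+o(1)}.$$

The proofs rest on an a priori estimate and on a family of examples.

### 4.1 Bounds below the critical exponent

**Proposition 8** (A priori estimate). *Let $p>1$ satisfy $\gamma<\gamma_p$, and set $c_p=(1-\gamma/\gamma_p)(1-\gamma^{1/p})(1-\gamma^{1/q})$. Then for all $f$ and all $b\in[p,\infty]$,*
$$\|f-\Pi f\|_b\le4c_p^{-1}\,(\min\rho)^{1/b-1/p}\,\|f\|_p.$$

*Proof.* Write $f-\Pi f=BW$. Draw $(s,a)\sim\eta$ and $s'\sim\alpha(\cdot|s,a)$, and set
$$Y=W(s),\qquad Z=W(s'),\qquad D=\mathbb E[(Y-\gamma Z)(\hat Y-\gamma\hat Z)].$$
By (1), $\gamma\mathbb E|Z|^p\le\mathbb E|Y|^p$. Applying (5) pointwise, that is, with a constant in place of the random variable, we get $D\ge\gamma\,\mathbb E\,d_p(Z,Y)^2$. Lemma 5, applied conditionally on $(s,a)$, now gives
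$$\langle BW,B\hat W\rangle_\eta=D-\gamma^2\,\mathbb E\operatorname{Cov}(Z,\hat Z\,|\,s,a)\ge(1-\gamma/\gamma_p)D.$$
By Hölder's inequality and $\|Z\|_p\le\gamma^{-1/p}\|Y\|_p$,
$$D\ge\big(\|Y\|_p-\gamma\|Z\|_p\big)\big(\|Y\|_p^{p-1}-\gamma\|Z\|_p^{p-1}\big)\ge(1-\gamma^{1/q})(1-\gamma^{1/p})\|W\|_p^p.$$
On the other hand $\Pi f\perp B\hat W$, so (2) gives
$$\langle BW,B\hat W\rangle_\eta=\langle f,B\hat W\rangle_\eta\le2\|f\|_p\|W\|_p^{p-1}.$$
Thus $\|W\|_p\le2c_p^{-1}\|f\|_p$. We conclude with (2) and $\|W\|_b\le(\min\rho)^{1/b-1/p}\|W\|_p$. ∎

**Remark 9** (Deterministic transitions). If $\alpha$ is deterministic, the covariance vanishes. The estimate then holds for all $p\in(1,\infty)$, without the factor $1-\gamma/\gamma_p$. Choosing $p=\log n$ gives $\|A_M\|_\infty=O(\log n)$ for such MDPs in $\mathfrak M_n$.

### 4.2 MDPs that amplify the reward

The idea is to build a scale-invariant infinite MDP in which a nonzero function $BW$ also satisfies the equations of $T_\eta$. In a finite MDP this is impossible, since the two spaces are orthogonal. Truncation therefore produces error terms. The error at small scales serves as a bounded reward, and the error at large scales is negligible in $L^2$.

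**Proposition 10** (Extremal examples). *Consider MDPs with two actions $a_0,a_1$ and uniform $\mu$, and policies bounded below by a suitable constant $c(\gamma)>0$.*

1. *Over this class, $\|A_M\|_{p(\gamma)}$ is unbounded.*
2. *For every $p'>p(\gamma)$ and all large $n$, the class contains an example with $n$ states and with a state $o$ to which no transition leads, such that $r(o,\cdot)=0$, $\pi(\cdot|o)$ is uniform, and*
$$|\Pi r(o,a_1)-\Pi r(o,a_0)|\ge c\,n^{1/p'}.$$

*Proof.* **Step 1: the multiplier.** Take an admissible minimizer $(x,-1,z)$ for the exponent $p(\gamma)$. For small $h>0$, round $x$ and $z$ to the nearest points $x_h,z_h$ of $\pm e^{h\mathbb Z}$. By Lemma 4(2) and continuity, there is an exponent $p=p_h$ with $Q_p(x_h,-1,z_h)=\gamma$, and $p_h\to p(\gamma)$ as $h\to0$.

Let $Z$ be the variable of Lemma 5 for this triple and put $\xi=-Z$. Then $\mathbb E\,d_p(\xi,1)^2=\gamma\operatorname{Cov}(\xi,\hat\xi)$, so (5) gives
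$$(1-\gamma\mathbb E\xi)(1-\gamma\mathbb E\hat\xi)=(1-\gamma)(1-\gamma\mathbb E|\xi|^p).\tag{6}$$
Set $\beta=(\gamma\mathbb E|\xi|^p-1)/(1-\gamma)$ and $\kappa=(1-\gamma\mathbb E\xi)/(1-\gamma)$. The definition of $\beta$ and equation (6) read
$$(1-\gamma)\beta+1=\gamma\mathbb E|\xi|^p,\qquad(1-\gamma)\beta+\kappa=\gamma\kappa\,\mathbb E\hat\xi.\tag{7}$$

We claim that $\beta>0$. Otherwise $M=(\mathbb E|\xi|^p)^{1/p}$ satisfies $\gamma M^p\le1$. Since $\mathbb E\xi<M$ and $\mathbb E\hat\xi\le M^{p-1}$, the left side of (6) then exceeds $(1-\gamma M)(1-\gamma M^{p-1})$. By (5) for the constant $M$, this product is at least the right side of (6), a contradiction. Moreover $\kappa\ne1$, because $\mathbb E\xi=1$ would imply $\mathbb E\,d_p(\xi,1)^2=\operatorname{Cov}(\xi,\hat\xi)$.

Both arguments also apply to the unrounded triple. Hence, for small $h$, the numbers $\beta$ and $|\kappa-1|$ stay bounded and bounded away from zero, and $K^{-1}\le|\xi|\le K$ for a fixed $K$. In the rest of the proof, constants depend on $h$ only where indicated.

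**Step 2: the MDP.** Let $n$ be large in terms of $h$. Set $L=(hn)^{1/p}$ and define the *ladder* $\mathcal X=\{s\in\pm e^{h\mathbb Z}:1\le|s|\le L\}$. For $s\in\mathcal X$ let
$$m(s)=\gamma\,\mathbb E\big[|s/\xi|^{-p}\,\mathbf 1\{s/\xi\notin\mathcal X\}\big],\qquad|m|=\sum_{s\in\mathcal X}m(s).$$
Then $m$ is even, $m(1)>0$ and $|m|\le C/h$. The states and transitions are as follows.

- At $s\in\mathcal X$, action $a_0$ stays at $s$. Action $a_1$ moves to $\xi s$ if $\xi s\in\mathcal X$, and otherwise to an absorbing state $\dagger$.
- At the state $o$, action $a_0$ moves to $\ell$ and action $a_1$ moves to $-\ell$. The positive point $\ell\in\mathcal X$ is chosen in Step 4, and no constant depends on it.
- At each of the remaining $N=n-|\mathcal X|-2\ge n/2$ *feeder* states, both actions move to the ladder with distribution $m/|m|$.

Let $\varepsilon=|m|/(\gamma N)$, so that $\varepsilon\le CL^{-p}$. Define weights on the ladder by
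$$\omega(s,a_1)=|s|^{-p},\qquad\omega(s,a_0)=\beta|s|^{-p}+\frac{\varepsilon}{1-\gamma}\Big(1+\frac\gamma2\mathbf 1\{|s|=\ell\}\Big).$$
Put $\omega=\varepsilon/2$ at $o$ and at the feeders. At $\dagger$, give both actions the common weight for which $(B^\top\omega)(\dagger)=\varepsilon$.

The feeders supply exactly the inflow $m$ that is lost by truncation. By the first equation in (7), $B^\top\omega=\varepsilon$ at every state. The total weight is therefore $n\varepsilon/(1-\gamma)\le C/h$, and the normalization $\eta$ of $\omega$ lies in $\mathcal N$ for uniform $\mu$. Its policy is uniform off the ladder and has odds in $[\beta,\beta+C]$ on the ladder.

**Step 3: the reward.** Let $W(s)=s/(1-\gamma)$ on $\mathcal X$ and $W=0$ elsewhere. Call $\{s\in\mathcal X:K\le|s|\le L/K\}$ the *bulk*. In the bulk, $BW(s,a_0)=s$ and $BW(s,a_1)=\kappa s$. On the whole ladder $BW=O(|s|)$. At $\dagger$ and at the feeders $BW=0$, and its two values at $o$ sum to zero.

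Define $g=BW$ off the ladder and $g(s,a_1)=\kappa s$ on the ladder. Choose $g(s,a_0)$ so that $B^\top(\omega g)$ vanishes at $s$. This is possible because that entry occurs in no other equation. The equations off the ladder hold by symmetry, so $g\in T_\eta$. Explicitly,
$$(1-\gamma)\,\omega(s,a_0)\,g(s,a_0)=\kappa s|s|^{-p}\Big(\gamma\,\mathbb E\big[\hat\xi\,\mathbf 1\{s/\xi\in\mathcal X\}\big]-1\Big)+O(\varepsilon|s|),$$
where the last term comes from $o$. Hence $g=O(|s|)$ on the ladder. In the bulk, the second equation in (7) gives $g(s,a_0)=s+O(\varepsilon|s|^{p+1})$.

Write $g-BW=r+e$, where $r$ is the restriction of $g-BW$ to the ladder states with $|s|<K$. Both functions vanish off the ladder, and
$$\|r\|_\infty\le C,\qquad|e(s,a)|\le C|s|\,(|s|/L)^p,\qquad\sum\omega e^2\le\frac Ch\,L^{2-p}.\tag{8}$$
Applying $\Pi$ gives $\Pi r=g-\Pi e$. Dividing $r$ by $C$ at the end only changes constants.

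**Step 4: conclusion.** Fix $h$ and let $n\to\infty$. Since $p>2$ and $\Pi$ is an $L^2$ contraction, (8) gives $\sum\omega(\Pi e)^2\to0$. For every fixed ladder state with $|s|\ge K$, we obtain $\Pi r(s,\cdot)\to(s,\kappa s)$ and hence $A_M(s,a_0)\to(1-\kappa)s/(1+\beta)$. Since $\eta(s,a_0)\ge ch|s|^{-p}$,
$$\liminf_{n\to\infty}\|A_M\|_{p(\gamma)}^{p(\gamma)}\ge c\,h\sum_{s\in e^{h\mathbb Z},\ s\ge K}s^{\,p(\gamma)-p_h}.$$
The right side tends to infinity as $h\to0$. This proves the first claim.

For the second claim, fix $h$ with $p=p_h\le p'$ and write $\Pi e=e-BU$. By (2), $\|U\|_2\le C\|BU\|_2\le C\|e\|_2$, so (8) gives
$$|U(s)|\le Ch^{-1/2}\,|s|\,(|s|/L)^{p/2-1}\qquad(s\in\mathcal X).$$
Choose $c_h\in(0,1)$ so small that this bound is at most $|s|/2$ for $|s|\le c_hL$. Let $\ell$ be the largest ladder point not exceeding $c_hL$. At $o$ we have $\Pi r=B(W+U)$, and therefore
$$\Pi r(o,a_1)-\Pi r(o,a_0)=\gamma\big[(W+U)(\ell)-(W+U)(-\ell)\big]\ge\gamma\ell\ge\gamma e^{-h}c_h(hn)^{1/p}.\qquad∎$$

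**Example 11.** For $\gamma=3/4$, the unrounded multiplier takes the values $1\pm\sqrt3$ and has mean zero. Then $\mathbb E\xi^3=4$, $\mathbb E\xi^4=12$, $\beta=32$ and $\kappa=4$. The policy takes action $a_1$ with probability close to $1/33$. A state $s$ in the bulk has weight of order $|s|^{-4}$ and natural gradient of order $|s|$, so every scale contributes equally to the fourth moment.

*Proof of Theorem 6.* The first statement implies the second by Proposition 8 with $b=p$. The second implies the third because $\|A_M\|_p\le2\|\Pi r\|_p$. If $p\ge p(\gamma)$, then $\|A_M\|_p\ge\|A_M\|_{p(\gamma)}$ is unbounded by Proposition 10(1). ∎

*Proof of Theorem 7.* Proposition 8 with $b=\infty$ gives $\|A_M\|_\infty\le Cn^{1/p}$ for every $p\in[2,p(\gamma))$. Proposition 10(2) gives the lower bound. ∎

## 5 Smoothness of natural policy gradient flows

We call $R(t)=R(\pi_t)$ the *learning curve* of a flow. For each MDP it is real analytic. We ask which of its derivatives are bounded uniformly over MDPs, and begin with Kakade's flow for comparison.

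**Proposition 12** (Analyticity of Kakade's flow). *Along Kakade's flow, $|R^{(k)}(t)|\le2\,(k+1)!\,(1-\gamma)^{-k}$ for all $k\ge0$ and $t\ge0$.*

*Proof.* The flow is autonomous, so it suffices to treat $t=0$. With $W_t=\int_0^tV^{\pi_\tau}d\tau$ we have $\pi_t=\pi_0\exp(tr-BW_t)$. As in [12], $W_t$ is therefore the fixed point of the $\gamma$-contraction
$$(\mathcal T_tW)(s)=\log\sum_a\pi_0(a|s)\exp\big(tr(s,a)+\gamma(\alpha W)(s,a)\big).$$

Now let $t$ and $W$ be complex, with $|t|<1-\gamma$ and $\|\operatorname{Im}W\|_\infty\le1$. Every summand has argument in $[-1,1]$, and so does the sum. It follows that
$$\|\operatorname{Im}\mathcal T_tW\|_\infty\le1,\qquad\|\operatorname{Re}\mathcal T_tW\|_\infty\le\gamma\|\operatorname{Re}W\|_\infty+1-\log\cos1.$$
The iterates $\mathcal T_t^j0$ are thus holomorphic and uniformly bounded on the disc, and they converge for real $t$. By Vitali's theorem, $W_t$ extends holomorphically to the disc with $\|\operatorname{Im}W_t\|_\infty\le1$. Its $j$-th Taylor coefficient is then bounded by $2(1-\gamma)^{-j}$ for $j\ge1$. It remains to note that $R(t)=(1-\gamma)\langle\mu,\partial_tW_t\rangle$. ∎

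**Theorem 13** (Finite smoothness of Morimura's flow). *Let $k\ge1$. If $k+1<p(\gamma)$, then $|R^{(k)}(t)|$ is bounded along Morimura's flow, uniformly over all MDPs, initial policies and times. If $k+1\ge p(\gamma)$, then*
$$\sup_{\mathfrak M_n}\ \sup_{\pi_0,\,t}\ |R^{(k)}(t)|=n^{(k+1)/p(\gamma)-1+o(1)}.$$

For instance, $R'''$ is uniformly bounded for $\gamma<3/4$ and not for $\gamma>3/4$. At the value $\gamma=0.9$ used in the experiments of [14], even $R''$ has no uniform bound.

*Proof.* Integrating the flow in Proposition 1 gives a smooth curve $W_t$ with
$$\log(\eta_t/\eta_0)=tr-BW_t.\tag{9}$$

**Upper bound.** Fix $p\in[2,p(\gamma))$. Set $\nu=1/\min\mu$ and $\delta_j=\partial_t^j\log\eta_t$. By the chain rule,
$$\partial_t^j\eta_t/\eta_t=\delta_j+P_j,$$
where $P_j$ is a universal linear combination of products of at least two $\delta_i$ whose indices sum to $j$. The left side lies in $T_{\eta_t}$, and $\delta_j\in\operatorname{range}B$ for $j\ge2$ by (9). Hence
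$$\delta_1=\Pi r,\qquad\delta_j=\Pi P_j-P_j\quad(j\ge2).$$
We claim that
$$\|\delta_j\|_b\le C\nu^{(j/p-1/b)_+}\qquad\text{for all }b\in[q,\infty].\tag{10}$$

First observe that if (10) holds for the factors of a product of at least two terms $\delta_{j_i}$ with $\sum j_i=J$, then
$$\Big\|\prod_i\delta_{j_i}\Big\|_b\le C\nu^{(J/p-1/b)_+}\qquad\text{for all }b\in[1,\infty].\tag{11}$$
Indeed, the numbers $\min(j_i/p,1/q)$ are all at least $1/p$. Their sum is $J/p$ unless one of them equals $1/q$, in which case it is at least $1$. We can therefore choose $0\le1/b_i\le\min(j_i/p,1/q)$ with $\sum1/b_i=\min(J/p,1/b)$. Hölder's inequality then gives (11).

Now (10) follows by induction on $j$, applying Proposition 8 to $f=r$ for $j=1$ and to $f=P_j$ for $j\ge2$. For $b\in[q,p]$ we have $\gamma<\gamma_b$ and use $\|f-\Pi f\|_b\le C\|f\|_b$. For $b>p$ we use $\|f-\Pi f\|_b\le C\nu^{1/p-1/b}\|f\|_p$.

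Finally, $R^{(k)}=\langle r,\delta_k+P_k\rangle_\eta=\langle\delta_1,\delta_k+P_k\rangle_\eta$. So (11) with $b=1$ gives
$$|R^{(k)}|\le C\nu^{((k+1)/p-1)_+}.$$
If $k+1<p(\gamma)$ we take $p=k+1$. Otherwise we let $p\uparrow p(\gamma)$.

**Lower bound.** If $k+1=p(\gamma)$, it suffices to find a lower bound independent of $n$. For this, take $n$ absorbing states with two actions and rewards $0$ and $1$. From equal initial policies at all states the learning curve is logistic, and its $k$-th derivative does not vanish identically.

Now let $p(\gamma)<p<k+1$, so that $k\ge2$. Take the example of Proposition 10(2) for $p'=p$ and start the flow at its policy. By (9), every $\eta\in\mathcal N$ satisfies
$$t\langle r,\eta\rangle-D_{KL}(\eta,\eta_0)=\Lambda(t)-D_{KL}(\eta,\eta_t),\qquad\Lambda(t):=(1-\gamma)\langle\mu,W_t\rangle.\tag{12}$$
So $\eta_t$ maximizes the left side, which is the central path property of [2, 13]. Moreover $\Lambda'=\langle\eta_t,B\partial_tW_t\rangle=R$ and $\Lambda''(0)=\|\Pi r\|_2^2$.

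We compare with a second MDP, in which both transition laws at $o$ are replaced by their average, and denote its quantities by a bar. The two polytopes share the slice $\mathcal N_0=\{\eta(o,a_0)=\eta(o,a_1)\}$, which contains $\eta_0$. By symmetry, the second flow started at $\eta_0$ stays in $\mathcal N_0$. Hence $\bar\Lambda(t)$ is the maximum of (12) over $\mathcal N_0$. Also $\bar\Lambda''(0)=\|\Pi_0r\|_2^2$, where $\Pi_0$ projects onto $\{g\in T_{\eta_0}:g(o,\cdot)=0\}$. The difference $F=\Lambda-\bar\Lambda$ is thus nonnegative, and
$$F''(0)=\|\Pi r-\Pi_0r\|_2^2\ge\sum_a\eta_0(o,a)\,\Pi r(o,a)^2\ge c\,n^{2/p-1}.\tag{13}$$

Next we show that $F$ itself is small on $[0,1]$. Let $\eta'\in\mathcal N_0$ belong to the policy that is uniform at $o$ and equals $\pi_t$ elsewhere. No transition leads to $o$, so $\eta'$ and $\eta_t$ arise from the respective laws of $(s_0,a_0)$ through the same Markov kernel. By (12), data processing and (9),
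$$F(t)\le D_{KL}(\eta',\eta_t)\le\frac1n\left|\log\frac{\pi_t(a_0|o)}{\pi_t(a_1|o)}\right|\le\frac2n\|W_t\|_\infty.$$
At each state there is an action for which both $\eta_t(s,a)$ and $\eta_0(s,a)$ lie in $[c/n,1]$. Evaluating (9) there gives $|W_t(s)|\le\gamma\|W_t\|_\infty+C\log n$. Hence $0\le F\le Cn^{-1}\log n$ on $[0,1]$.

Taylor's theorem and the equivalence of norms on polynomials of degree $k$ give
$$\tau^2|F''(0)|\le C\Big(\sup_{[0,\tau]}|F|+\tau^{k+1}\sup_{[0,\tau]}|F^{(k+1)}|\Big).$$
Choose $\tau=n^{-1/p}\log n$. By (13) the left side is at least $cn^{-1}\log^2n$, so for large $n$
$$\sup_{[0,\tau]}|R^{(k)}-\bar R^{(k)}|\ge c\,n^{(k+1)/p-1}(\log n)^{1-k}.$$
One of the two MDPs attains half of this bound. Letting $p\downarrow p(\gamma)$ finishes the proof. ∎

## 6 Locally quadratic convergence for regularized problems

Consider the objective $\langle r,\eta\rangle-\lambda\sum\eta\log\eta$ with $\lambda>0$. Its maximizer $\eta^\ast$ lies in the interior of $\mathcal N$, and we denote its policy by $\pi^\ast$. Morimura's NPG with the Newton step size, which is $1/\lambda$ in our normalization, converges locally at a quadratic rate [14].

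We determine the constant in this rate, measuring errors by $d(\pi)=\operatorname{osc}\log(\pi/\pi^\ast)$. Let $\pi_+$ be the result of one step from $\pi$. Let $\mathcal C_n$ be the supremum of $d(\pi_+)/d(\pi)^2$ over $\mathfrak M_n$, all $\lambda>0$, and all $\pi$ with $0<d(\pi)\le1/\log n$.

**Theorem 14** (Constant of quadratic convergence). *We have $\mathcal C_n=n^{1/p(\gamma)+o(1)}$. Moreover, for every $p>p(\gamma)$ and all large $n$, there is an instance with four actions in which $d(\pi)\le Cn^{-1/p}$ and $d(\pi_+)>d(\pi)$.*

Thus the largest radius within which a step is guaranteed to reduce the error is $n^{-1/p(\gamma)+o(1)}$.

*Proof.* Let $\zeta=\log(\eta^\ast/\eta)$. By optimality, $r-\lambda\log\eta^\ast\in\operatorname{range}B$. Proposition 1 therefore gives $\pi_+\propto\pi\exp(\Pi\zeta)$. The function $e^\zeta-1=(\eta^\ast-\eta)/\eta$ lies in $T_\eta$, so
$$d(\pi_+)=\operatorname{osc}(\zeta-\Pi\zeta)=\operatorname{osc}\big((I-\Pi)(e^\zeta-1-\zeta)\big).\tag{14}$$

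For the upper bound, write $d=d(\pi)$. Along the path $\pi_\tau\propto\pi^{1-\tau}(\pi^\ast)^\tau$ we have $|\partial_\tau\log\pi_\tau|\le d$, and hence
$$|\partial_\tau\eta_\tau(s,a)|\le d\,(1-\gamma)\sum_{t\ge0}(t+1)\gamma^t\,\mathbb P^{\pi_\tau}(s_t=s,a_t=a).$$
Choose $T=O(\log n)$ with $\sum_{t\ge T}(t+1)\gamma^t\le1/n$. Every probability in the sum is at most $\pi_\tau(a|s)\le n\eta_\tau(s,a)/(1-\gamma)$. Splitting the sum at $T$ bounds the right side by $d(T+1)\eta_\tau(s,a)$. Thus $\|\zeta\|_\infty\le Cd\log n\le C$. Now (14) and Proposition 8 give
$$d(\pi_+)\le Cn^{1/p}(\log n)^2d^2\qquad\text{for every }p\in[2,p(\gamma)).$$

For the lower bound, take the example of Proposition 10(2) for $p'=p$, and set $f=2+r\in[1,3]$. Replace each action $a$ by two identical copies $a^\pm$ and split $\eta$ equally between them. Functions that are odd under exchanging the copies lie in $T_\eta$, and on even functions $\Pi$ acts as before. For $0<\epsilon\le1/4$ define
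$$\eta^\ast(s,a^\pm)=\eta(s,a^\pm)\Big(1\pm\sqrt{1-e^{-\epsilon^2f(s,a)}}\Big).$$
This is a point of $\mathcal N$ with the same state marginal as $\eta$. It is the maximizer for the reward $\lambda\log\eta^\ast$, which is bounded by $1$ for small $\lambda$. We have $0<d(\pi)\le5\epsilon$, and the even part of $\zeta$ is $-\epsilon^2f/2$. Since $f$ is constant at $o$, equation (14) gives
$$d(\pi_+)=\tfrac12\epsilon^2\operatorname{osc}(f-\Pi f)\ge c\,\epsilon^2n^{1/p}.$$
Choosing $\epsilon$ to be a large multiple of $n^{-1/p}$ proves both remaining claims. ∎

**Remark 15.** For Kakade's NPG with conditional entropy regularization the constant does not depend on $n$, in line with [4]. In that case $\log(\pi_+/\pi^\ast)$ equals $\gamma\alpha V$ up to a function of the state, where $V$ is the value of $\pi$ for the reward $\log(\pi^\ast/\pi)$. By Hoeffding's lemma, the mean of this reward at every state lies in $[-d(\pi)^2/8,0]$. Hence $d(\pi_+)\le\frac{\gamma}{8(1-\gamma)}d(\pi)^2$.

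## 7 Discussion

Kakade's and Morimura's metrics are equivalent Hessian geometries, but this equivalence controls only second moments. We have shown that the higher moments of Morimura's natural gradient are bounded exactly below the exponent $p(\gamma)$. The same exponent determines the size of its entries, the smoothness of its learning curves, and the constant in its quadratic convergence. As $\gamma\to1$ the exponent tends to $2$, so the elementary bound $O(\sqrt n)$ becomes nearly sharp for long horizons, although it is not sharp for any fixed $\gamma$.

All lower bounds concern the worst case, and Theorem 14 describes a single step rather than divergence of the iteration. We have not determined the factors $n^{o(1)}$. In particular, it remains open whether $R^{(k)}$ is uniformly bounded when $k+1=p(\gamma)$. Our upper bound relies on (1), which has no direct counterpart for the weights $\eta^\sigma$ of the $\sigma$-NPG methods of [14] with $\sigma\ne1$, so those methods will need a different argument.
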